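# Online Facility Location with Predictions: The Exact Price of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location (OFL) with predictions, each of $n$ demand points comes with a guess of the facility that serves it in an optimal solution. Jiang, Liu, Lyu, Tang and Zhang gave an $O(\log R)$-competitive algorithm for arbitrary opening costs. Here $R=\max\{16,\min\{n,n\eta_\infty/\mathrm{OPT}\}\}$, and $\eta_\infty$ is the largest prediction error.

We determine the best ratio of an algorithm that must be $(1+\varepsilon)$-competitive on perfect predictions, including its leading constant. For fixed $\varepsilon\in(0,1]$ and large $R$, this ratio is asymptotically $\frac{(1+\varepsilon)^2}{4\varepsilon}\cdot\frac{\ln R}{\ln\ln R}$ for arbitrary opening costs and $\frac{\ln R}{\ln\ln R}$ for uniform ones. A single randomized algorithm comes arbitrarily close to both constants, and to the optimal constant for every intermediate spread of the costs. Its guarantee improves optimally when the total error is small. Its dependence on $R$ also remains optimal, up to a constant factor, when $\varepsilon$ tends to zero.

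## 1 Introduction

An instance of OFL consists of a metric space $(\mathcal X,d)$, a finite set $\mathcal F\subseteq\mathcal X$ of facilities, and opening costs $w:\mathcal F\to\mathbb R_{>0}$. Demand points $x_1,\dots,x_n$ are revealed one at a time, and $n$ is unknown. After seeing $x_t$, the algorithm may open facilities. It must then connect $x_t$, permanently, to an open facility $f_t$. If $F$ is the set of all facilities it opens, it pays
$$\mathrm{ALG}=\sum_{f\in F}w(f)+\sum_{t=1}^n d(x_t,f_t).$$

Without further information, the optimal competitive ratio is $\Theta(\log n/\log\log n)$ (Fotakis, 2008). We work in the prediction model of Jiang et al. (2022). Each $x_t$ is accompanied by a facility $p_t$, which is meant to equal the facility $o_t$ that serves $x_t$ in an optimal solution. The errors are
$$\eta_\infty=\max_t d(p_t,o_t),\qquad \eta_1=\sum_t d(p_t,o_t).$$
Their main theorem gives the ratio $O(\min\{\log n,\max\{1,\log\frac{n\eta_\infty}{\mathrm{OPT}}\}\})$.

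This bound loses a constant factor even on perfect predictions, where simply following the predictions is optimal. Call an algorithm *$c$-consistent* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ whenever $\eta_\infty=0$. We ask how well a $(1+\varepsilon)$-consistent algorithm can do when the predictions are not perfect.

### 1.1 Our Results

Let $\Delta\in[1,\infty]$ be an upper bound on the *spread* $\max w/\min w$. For $\varepsilon\in(0,1]$, define
$$\kappa=\max_{1\le u\le\Delta}u\bigl(1-\varepsilon(u-1)\bigr).$$
Thus $\kappa=1$ for uniform costs, $\kappa=\frac{(1+\varepsilon)^2}{4\varepsilon}$ for $\Delta=\infty$, and always $1\le\kappa\le1/\varepsilon$. The errors enter through
$$R=\max\Bigl\{16,\min\Bigl\{n,\frac{n\eta_\infty}{\mathrm{OPT}}\Bigr\}\Bigr\},\qquad Q=\max\Bigl\{1,\frac{\mathrm{OPT}}{\eta_1}\Bigr\},\qquad \Lambda=\frac{\ln R}{\ln(3+\varepsilon\kappa Q\ln R)}.$$
Note that $\Lambda$ increases with $R$ and decreases with $Q$.

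**Theorem 1.1.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. For every $\varepsilon\in(0,1]$, there is a randomized online algorithm that is $(1+\varepsilon)$-consistent and, whenever $\eta_\infty>0$, satisfies*
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le(1+\delta)\,\kappa\Lambda+\frac{C_\delta}{\varepsilon}.$$
*The only parameters of the algorithm are $\varepsilon$ and $\delta$.*

For example, $\varepsilon=1$ gives a $2$-consistent algorithm with ratio $(1+\delta)\frac{\ln R}{\ln\ln R}+O_\delta(1)$ for arbitrary opening costs. Neither the coefficient of the first term in Theorem 1.1 nor the order of the second can be improved.

**Theorem 1.2.** *For every $\delta\in(0,1)$ there is a constant $C'_\delta$ such that the following holds for every $\varepsilon\in(0,1]$ and every $(1+\varepsilon)$-consistent randomized online algorithm.*

*(a) Let $\Delta\ge1$, $R\ge16$ and $Q\ge1$ be any values with $\varepsilon\kappa\Lambda\ge C'_\delta$, and let $n\ge R$. Some input with $n$ demands, spread at most $\Delta$, $n\eta_\infty\le R\cdot\mathrm{OPT}$ and $\eta_1\le\mathrm{OPT}/Q$ forces a ratio of at least $(1-\delta)\kappa\Lambda$. For $\varepsilon=1$, this holds without assuming consistency.*

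*(b) Let $n\ge1/\varepsilon$. Some input with $n$ demands, uniform costs and $n\eta_\infty\le16\,\mathrm{OPT}$ forces a ratio of at least $1/(18\varepsilon)$.*

The table shows what the two theorems give in terms of $R$ alone. The middle column is the infimum of the constants $\gamma$ for which a $(1+\varepsilon)$-consistent algorithm can have ratio $\gamma\frac{\ln R}{\ln\ln R}+O(1)$, with $\varepsilon$ fixed. The last column holds with absolute constants whenever $n\ge\max\{R,1/\varepsilon\}$. Taking $R=n$ gives the optimal *robustness*, that is, the ratio under arbitrary predictions.

| Opening costs | Optimal leading constant | Optimal ratio, for all $\varepsilon$ |
|---|---|---|
| uniform | $1$ | $\Theta\left(\frac1\varepsilon+\frac{\ln R}{\ln(3+\varepsilon\ln R)}\right)$ |
| spread at most $\Delta$ | $\kappa$ | $\Theta\left(\frac1\varepsilon+\frac{\kappa\ln R}{\ln(3+\varepsilon\kappa\ln R)}\right)$ |
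| arbitrary | $\frac{(1+\varepsilon)^2}{4\varepsilon}$ | $\Theta\left(\frac1\varepsilon\cdot\frac{\ln R}{\ln\ln R}\right)$ |

The two cost models therefore behave differently. With uniform costs, even consistency $1+(\ln n)^{-1/2}$ is compatible with robustness $O(\log n/\log\log n)$. With arbitrary costs, every consistency below $2$ raises the leading constant.

Appendix A shows that the guarantee tolerates a few very bad predictions. The results are asymptotic, and the constants $C_\delta$ and $C'_\delta$ from our proofs are large.

**Comparison to earlier work.** Three earlier results are closest to ours.

(i) Jiang et al. (2022) prove the upper bound $O(\log R)$ and a lower bound of order $\log R/\log\log n$. Our theorems close this gap and identify the leading constant.

(ii) Fotakis et al. (2025) treat uniform costs and determine the dependence on $\eta_1$ up to a constant factor. For instance, their ratio is $O(1/\alpha)$ when $\eta_1=\mathrm{OPT}/n^\alpha$. The idea of placing $\eta_1$ in the denominator is theirs. In that example, Theorem 1.1 with $\varepsilon=1$ gives $(1+\delta)/\alpha+O_\delta(1)$, for arbitrary costs.

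(iii) Consistency $1+\varepsilon$ can be obtained by switching between following the predictions and running another algorithm, as in Mahdian et al. (2012). Switching multiplies the other algorithm's guarantee by $\Theta(1/\varepsilon)$. Our theorems show that this loss is avoidable for uniform costs, and they give the exact unavoidable loss for every spread.

### 1.2 Technical Overview

Like the algorithm of Meyerson (2001), ours opens facilities with a probability that grows with the distance $D$ to the nearest open facility. A sharp constant leaves no room for rounding costs to powers of two, or for paying as much for connections as for openings.

**Uniform opening cost.** We open facilities eagerly, so that connections contribute only a small fraction of the total cost. We also open only within distance $D/m$ of the demand, for a large $m$. Each opening is then either paid for by optimal connection costs or prediction errors, or it brings the algorithm about $m$ times closer to an optimal facility. This progress measure comes from Fotakis (2008). The distances that matter span a factor $O(R)$, so each optimal facility accounts for about $\ln R/\ln m$ openings. Since $R$ is unknown, we compute $m$ from the algorithm's own spending.

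**Non-uniform opening cost.** Among the facilities in the ball that are within a factor $1+\delta$ of the cheapest, we select the one closest to the prediction. At the next step towards the same optimal facility, either the cheapest cost has grown by a factor $1+\delta$, or the distance has already fallen to the order of the prediction error. Steps of the first kind form a geometric series. This refines the cost-doubling argument of Jiang et al. (2022).

Consistency creates a further difficulty. Suppose that the selected facility costs $1$ and the predicted one costs $u>1$. If the predictions are perfect, opening the cheap facility is wasteful, and the permitted waste is $\varepsilon u$. We therefore open it with probability about $\varepsilon u$, and otherwise open the prediction. When $\varepsilon u\le 1$, the expected cost is $\varepsilon u+(1-\varepsilon u)u$, whose maximum is $\kappa$. Each predicted facility can afford only one such lottery. The selection rule guarantees that the cost of opening it later, if that becomes necessary, can be charged to lower-order terms.

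### 1.3 Related Work

Meyerson (2001) introduced OFL. Explicit constants have been studied mainly under random arrival order (Kaplan et al., 2023; Huang and Jiang, 2026; Peng and Tang, 2026). Other prediction models for OFL supply several suggestions (Almanza et al., 2021; Anand et al., 2022; Lattanzi et al., 2026) or predict the demands themselves (Azar et al., 2022; Bernardini et al., 2022). Their guarantees use different benchmarks or error measures.

Consistency and robustness were formalized by Lykouris and Vassilvitskii (2021). Optimal trade-offs between them are known for ski rental (Purohit et al., 2018; Wei and Zhang, 2020). Ali (2026) studies near-perfect consistency for metric matching. Lu et al. (2026) study exact consistency for a variant of facility location with delay, in which facilities close after use.

## 2 Preliminaries

The input is fixed before the algorithm tosses its coins. Fix any optimal solution with facility set $F^*$, so that $o_t$ is a point of $F^*$ nearest to $x_t$. Write $w(S)=\sum_{f\in S}w(f)$, and let $d(x,\emptyset)=\infty$.

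Let $\mathrm{OPT}_t$ be the optimal cost for the first $t$ demands. It is nondecreasing in $t$. Running the deterministic $3$-approximation algorithm of Jain and Vazirani (2001) on these demands gives a number $L_t$ with
$$\mathrm{OPT}_t\le L_t\le3\,\mathrm{OPT}_t.$$
The following is a standard exchange argument.

**Lemma 2.1.** *For every $t$, $\sum_{i\le t}d(x_i,o_i)\le\mathrm{OPT}_t$.*

*Proof.* Add to $F^*$ the facilities of an optimal solution for the first $t$ demands, and reconnect those demands as in that solution. The cost changes by at most $\mathrm{OPT}_t-\sum_{i\le t}d(x_i,o_i)$. By optimality, this is nonnegative. ∎

We also use an elementary fact.

**(G)** If positive numbers are at most $A$, and each is at least $1+\delta$ times the previous one, then their sum is at most $(1+\delta)A/\delta$.

Constants hidden in $O(\cdot)$ are absolute. Those in $O_\delta(\cdot)$ depend only on $\delta$.

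## 3 Our Algorithm: Shrinking Balls with a Lottery

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/10]$, and let $\beta=(1-5\delta)\varepsilon$. Call round $t$ *trusted* if $\sum_{i\le t}d(x_i,p_i)\le L_t$. In each round the algorithm works around a point $y_t$ and steers towards a point $z_t$:
$$y_t=\begin{cases}p_t&\text{if $t$ is trusted},\\x_t&\text{otherwise},\end{cases}\qquad z_t=\begin{cases}p_t&\text{if }d(x_t,p_t)\le2L_t,\\x_t&\text{otherwise}.\end{cases}$$
In a trusted round, $y_t=z_t=p_t$.

**Algorithm 1.** Initially $F=\emptyset$ and no facility is marked. In round $t$, repeat the following steps as long as $y_t\notin F$.

1. Let $D=d(y_t,F)$, $\;m=\max\{4,(\varepsilon w(F)/L_t)^{1-\delta}\}$, and $B=\{g\in\mathcal F:d(y_t,g)\le D/m\}$. If $B=\emptyset$, leave the loop.
2. Let $a=\min_{g\in B}w(g)$. Let $T=\delta\min\{a,\varepsilon w(p_t)\}$ if $t$ is trusted, and $T=\delta a$ otherwise.
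3. With probability $T/(D+T)$, leave the loop.
4. Let $f$ be a facility closest to $z_t$ in $\{g\in B:w(g)\le(1+\delta)a\}$.
5. Add one facility to $F$, using the first rule that applies.
   - *Plain:* if $t$ is not trusted or $w(f)\le\delta^2\varepsilon w(p_t)$, open $f$.
   - *Lottery:* if $p_t$ is unmarked, mark it. Open $f$ with probability $\min\{1,\beta w(p_t)/w(f)\}$, and otherwise open $p_t$.
   - *Forced:* open $p_t$.

After the loop, connect $x_t$ to a nearest open facility.

When $F=\emptyset$, we have $D=\infty$ and $B=\mathcal F$, and Step 3 never leaves the loop. The next statement implies Theorem 1.1 after rescaling $\delta$.

**Theorem 3.1.** *Algorithm 1 is $(1+\varepsilon)$-consistent. If $\eta_\infty>0$, its ratio is at most $(1+O(\delta))\kappa\Lambda+O_\delta(1/\varepsilon)$.*

**Calibrating predictions.** The *center* $c_t$ of round $t$ is a facility of $F^*$. In a trusted round it is the one nearest to $p_t$, with ties broken by a fixed order. In other rounds it is $o_t$. Put
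$$s_t=d(y_t,c_t),\qquad e_t=d(z_t,c_t).$$

**Lemma 3.2.** *For every $t$:*

*(a) $\sum_{i\le t}d(x_i,y_i)\le3\,\mathrm{OPT}_t$ and $\sum_{i\le t}s_i\le4\,\mathrm{OPT}_t$;*

*(b) $e_t\le\min\{d(p_t,o_t),\,7\,\mathrm{OPT}\}$.*

*Proof.* (a) Only trusted rounds contribute to the first sum. If $j\le t$ is the last of them, the sum is at most $L_j\le3\,\mathrm{OPT}_t$. The second bound follows from $s_i\le d(y_i,o_i)\le d(x_i,y_i)+d(x_i,o_i)$ and Lemma 2.1.

(b) If $d(x_t,p_t)\le2L_t$, then $e_t\le d(p_t,o_t)\le2L_t+d(x_t,o_t)\le7\,\mathrm{OPT}$. Otherwise the round is not trusted, and $e_t=d(x_t,o_t)\le\mathrm{OPT}_t\le L_t$. In that case $d(p_t,o_t)>2L_t-e_t\ge e_t$. ∎

**Algorithm analysis.** We first name the events of an execution.

**Definition 3.3 (Trials and purchases).** An iteration of the loop is a *trial*, with *distance* $D$, *price* $a$ and *threshold* $T$. The trial with $F=\emptyset$ is *initial*. A trial *fails* if it leaves the loop in Step 1 or Step 3. Otherwise it is a *purchase*.

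Every purchase opens a new facility of $B$, because $B\cap F=\emptyset$ and $p_t\in B$ in trusted rounds. Every round has at most one failed trial. So there are at most $n+|\mathcal F|$ trials in all. The connection cost of $x_t$ is at most $d(x_t,y_t)$ plus the distance of the failed trial of round $t$, if there is one.

**Lemma 3.4.** *Let $\mathcal T$ be a set of non-initial trials with $B\ne\emptyset$, where membership in $\mathcal T$ is determined before Step 3. Then*
$$\mathbb E\Bigl[\sum_{\text{purchases in }\mathcal T}T\Bigr]=\mathbb E\Bigl[\sum_{\text{failed trials in }\mathcal T}D\Bigr].$$

*Proof.* Conditioned on the past, a trial of $\mathcal T$ contributes $DT/(D+T)$ in expectation to each side. ∎

**Lemma 3.5.** *Let $\hat\kappa=\frac{1+\delta}{1-5\delta}\,\kappa$.*

*(a) Every purchase costs at most $2T/(\delta^3\varepsilon)$. In a lottery, $w(p_t)\le2T/(\delta^3\varepsilon)$ as well, whichever facility is opened.*

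*(b) Conditioned on everything before Step 5, a plain or lottery purchase has expected cost at most $\hat\kappa a$.*

*(c) Consider the purchases in trusted rounds with a fixed prediction $p$. Each has a price more than $1+\delta$ times that of the previous one. At most one is a lottery and at most one is forced. A forced purchase is preceded by a lottery.*

*Proof.* (a) In trusted rounds $a\le w(p_t)$, so $T\ge\delta\varepsilon a$ in all rounds. Hence $w(f)\le2a\le2T/(\delta\varepsilon)$. If the purchase is not plain, then $2a\ge w(f)>\delta^2\varepsilon w(p_t)$, and so $T\ge\delta^3\varepsilon w(p_t)/2$.

(b) Since $w(f)\le(1+\delta)a$, it suffices to bound the expected cost by $\kappa w(f)/(1-5\delta)$. This is clear for plain purchases. For a lottery, let $u=w(p_t)/w(f)\le\Delta$. If $u\le1$ or $\beta u\ge1$, the cost is at most $w(f)$. Otherwise the expected cost is
$$\bigl(\beta u+(1-\beta u)u\bigr)w(f)=u\bigl(1-\beta(u-1)\bigr)w(f).$$
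Set $u'=1+(1-5\delta)(u-1)\in[1,\Delta]$. Then $u\le u'/(1-5\delta)$ and $\beta(u-1)=\varepsilon(u'-1)$. The definition of $\kappa$ gives the claim.

(c) Once $p$ is open, these rounds have no more trials. Together with the marking rule, this gives the claims about lottery and forced purchases. It also shows that every purchase but the last opens its facility $f$. The ball of the next purchase is again centered at $p$, and its radius is less than $d(p,f)$. Its facilities therefore lie in the earlier ball and are strictly closer to $z_t=p$ than $f$ is. By Step 4, they all cost more than $(1+\delta)a$. ∎

**Lemma 3.6.** *Algorithm 1 is $(1+\varepsilon)$-consistent.*

*Proof.* Suppose $p_t=o_t$ for all $t$. By Lemma 2.1, every round is trusted. Let $P\subseteq F^*$ be the set of predicted facilities. For $p\in P$, consider the rounds with prediction $p$. Let $Y_p$ be the cost of the facilities other than $p$ opened in these rounds, plus the distances of their failed trials. Then
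$$\mathrm{ALG}\le w(P)+\sum_td(x_t,p_t)+\sum_{p\in P}Y_p\le\mathrm{OPT}+\sum_{p\in P}Y_p.$$
It suffices to prove $\mathbb E[Y_p]\le\varepsilon w(p)$. There are three contributions.

- *Plain purchases.* Each has price at most $\delta^2\varepsilon w(p)$. By Lemma 3.5(c) and (G), their prices total at most $(1+\delta)\delta\varepsilon w(p)$. So they cost at most $2\delta\varepsilon w(p)$.
- *The lottery.* It contributes at most $\beta w(p)$ in expectation. A forced purchase contributes nothing.
- *Failed trials.* All balls contain $p$. By Lemma 3.4, the expected contribution is at most the expected sum of the thresholds of the purchases. The plain purchases have total threshold at most $\delta\varepsilon w(p)$. The lottery and the forced purchase each have threshold at most $\delta\varepsilon w(p)$.

The total is at most $(\beta+5\delta\varepsilon)w(p)=\varepsilon w(p)$. ∎

From now on, assume $\eta_\infty>0$. The algorithm is unaffected by scaling all distances and costs together, so we normalize $\mathrm{OPT}=1$. Let $W$ be the final value of $w(F)$, and set
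$$\lambda=\max\{\varepsilon\kappa\Lambda,\ \exp(2/\delta^2)\},\qquad M=\lambda^{1-2\delta}/\eta_1.$$

**Definition 3.7 (Types of trials).** A non-initial trial in round $t$ is *light* if
$$D\le\max\{4ms_t,\ Me_t,\ 1/n\},$$
and *heavy* otherwise. A trial is *late* if $\varepsilon w(F)\ge3\lambda^{1-\delta}$ when it starts.

The *successor* of a heavy purchase is the next heavy purchase with the same center. A heavy purchase of price $a$ is *flat* if it has a successor of price at most $(1+\delta)a$. Every other heavy purchase is a *jump*.

Whether a trial is light, heavy or late is determined before Step 3. In a heavy trial, $s_t<D/(4m)$, so $c_t\in B$ and $a\le w(c_t)$.

**Lemma 3.8.** *In every execution, the distances of the failed light trials total at most*
$$V:=65+\lambda^{1-2\delta}+\frac{16}{\delta}(\varepsilon W)^{1-\delta}.$$

*Proof.* Throughout round $t$, we have $m\le m_t:=4+(\varepsilon W/L_t)^{1-\delta}$. Each round has at most one failed trial, so the total is at most $\sum_t(4m_ts_t+Me_t+1/n)$.

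Let $S_t=\sum_{i\le t}s_i$. Lemma 3.2(a) gives $S_t\le4L_t$ and $S_n\le4$. Hence
$$\sum_t\frac{s_t}{L_t^{1-\delta}}\le4^{1-\delta}\sum_{t:\,s_t>0}\frac{S_t-S_{t-1}}{S_t^{1-\delta}}\le4^{1-\delta}\int_0^4v^{\delta-1}\,dv=\frac4\delta.$$
Thus $\sum_t4m_ts_t\le64+\frac{16}\delta(\varepsilon W)^{1-\delta}$. By Lemma 3.2(b), $\sum_tMe_t\le M\eta_1=\lambda^{1-2\delta}$. ∎

The next lemma controls the heavy purchases and is the core of the analysis. We derive the theorem from it here and prove it in Section 3.1.

**Lemma 3.9.** *The following hold in every execution, for every $f^*\in F^*$.*

*(a) The jumps with center $f^*$ have total price at most $2w(f^*)/\delta$.*

*(b) At most $2+\Lambda/(1-4\delta)$ late flat purchases have center $f^*$.*

*(c) If a forced purchase is heavy, then the lottery that marked its prediction is not flat.*

**Proof of Theorem 3.1.** Consistency is Lemma 3.6. To bound $\mathbb E[W]$, we divide the purchases into three groups.

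*Group 1: the initial purchase, the light purchases, and the heavy forced purchases.* Charge initial and light purchases to themselves. Charge each heavy forced purchase to the lottery that marked its prediction. By Lemma 3.9(c), only initial purchases, light purchases and jumps are charged. By Lemma 3.5(a) and (c), a purchase with threshold $T$ receives at most $4T/(\delta^3\varepsilon)$.

The initial purchase has $T\le\delta$, since its price is the smallest opening cost. The jumps have total threshold at most $2$, by Lemma 3.9(a) and $T\le\delta a$. The light purchases have expected total threshold at most $\mathbb E[V]$, by Lemmas 3.4 and 3.8. So the expected cost of this group is at most
$$\frac{4(3+\mathbb E[V])}{\delta^3\varepsilon}.$$

*Group 2: the heavy purchases that are neither forced nor late.* Before the last of them, $w(F)<3\lambda^{1-\delta}/\varepsilon$. The last one has $T\le\delta w(c_t)\le\delta$. By Lemma 3.5(a), the group costs at most $(3\lambda^{1-\delta}+2/\delta^2)/\varepsilon$.

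*Group 3: the heavy late purchases that are not forced.* Membership in this group is determined before the lottery coin is tossed. By Lemma 3.5(b), the expected cost of the group is at most $\hat\kappa$ times its expected total price. Each member is a jump or a late flat purchase, and its price is at most the cost of its center. Summing Lemma 3.9(a) and (b) over $F^*$ and using $w(F^*)\le1$, the expected cost is at most
$$\hat\kappa\Bigl(\frac2\delta+2+\frac{\Lambda}{1-4\delta}\Bigr).$$

Let $\xi=\varepsilon\,\mathbb E[W]$, which is finite. Jensen's inequality gives $\mathbb E[V]=O_\delta(\lambda^{1-\delta}+\xi^{1-\delta})$. Adding the three groups and using $\varepsilon\kappa\le1\le\lambda$, we get
$$\xi\le(1+O(\delta))\,\varepsilon\kappa\Lambda+O_\delta(\lambda^{1-\delta}+\xi^{1-\delta}).$$
For any constant $A=O_\delta(1)$ and all $v\ge0$, we have $Av^{1-\delta}\le\delta v+O_\delta(1)$. Also $\lambda\le\varepsilon\kappa\Lambda+O_\delta(1)$. Therefore
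$$\xi\le(1+O(\delta))\,\varepsilon\kappa\Lambda+O_\delta(1),\qquad\mathbb E[V]\le O(\delta)\,\varepsilon\kappa\Lambda+O_\delta(1).$$

It remains to bound the connection cost. By Lemmas 3.2(a) and 3.8, it is at most $3+V$ plus the distances of the failed heavy trials. By Lemma 3.4, the last sum has the same expectation as the total threshold of the heavy purchases. That total is at most $\delta W$, since a purchase of price $a$ costs at least $a$. Altogether,
$$\mathbb E[\mathrm{ALG}]\le(1+\delta)\frac\xi\varepsilon+3+\mathbb E[V]\le(1+O(\delta))\kappa\Lambda+O_\delta(1/\varepsilon).\qquad∎$$

### 3.1 Proof of Lemma 3.9

Fix $f^*\in F^*$. Consider a heavy purchase with center $f^*$ and its successor. We omit round indices, and use primes for the quantities of the successor. Write $r=D/m$ for the radius of $B$. Heaviness gives $s<r/4$ and $s'<r'/4\le D'/16$.

**Lemma 3.10.** *We have $D'\le\frac43D/m\le D/3$ and $a\le a'\le w(f^*)$. If the earlier purchase is flat, then also $D'\le4e$.*

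*Proof.* Let $g\in B$ be the facility opened by the earlier purchase. Then
$$D'\le d(y',g)\le s'+s+r\le\frac{D'}{16}+\frac{5r}4.$$
So $D'\le4r/3$ and $r'\le r/3$.

Every point of $B'$ is within distance $r'+s'+s\le\frac{5r}{12}+\frac r4<r$ of $y$. Hence $B'\subseteq B$. Since $f^*\in B'$, it follows that $a\le a'\le w(f^*)$.

Now suppose $a'\le(1+\delta)a$, and let $g'$ be a cheapest facility of $B'$. Then $g'$ was a candidate in Step 4 of the earlier purchase. The opened facility $g$ is either the closest candidate to $z$ or, in a trusted round, $z$ itself. In both cases,
$$d(z,g)\le d(z,g')\le e+s'+r'.$$
Consequently,
$$D'\le s'+e+d(z,g)\le2e+2s'+r'\le2e+\tfrac38D',$$
which gives $D'\le4e$. ∎

**Jumps.** By Lemma 3.10, the prices of the heavy purchases with center $f^*$ are nondecreasing. They are all at most $w(f^*)$. Each jump therefore has a price more than $1+\delta$ times that of the previous jump. Part (a) follows from (G).

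**Flat purchases.** Let $G=(\lambda Q)^{1-3\delta}$. A late purchase has $m\ge\lambda^{(1-\delta)^2}\ge\lambda^{1-2\delta}$, because $L_t\le3$. As $\lambda^\delta\ge4$, this gives
$$\max\{m,M\}\ge\lambda^{1-2\delta}Q\ge4G.$$
For a flat purchase, Lemma 3.10 gives both $D'\le4D/m$ and $D'\le4e\le4D/M$. So every late flat purchase satisfies
$$D'\le D/G.\tag{1}$$

Suppose there are $K\ge1$ late flat purchases with center $f^*$. By Lemmas 3.10 and 3.2(b), the successor of the first has distance at most $4\min\{\eta_\infty,7\}\le28R/n$. Distances decrease along the heavy purchases with center $f^*$. By (1), each of the other $K-1$ divides the distance by at least $G$. The successor of the last one is heavy, so its distance exceeds $1/n$. Hence $G^{K-1}\le28R$. Since $\ln G\ge(1-3\delta)\cdot2/\delta^2\ge140$, we obtain
$$K\le2+\frac{\ln R}{\ln G}.$$

Let $b=\ln(3+\varepsilon\kappa Q\ln R)\ge1$, so that $\ln R=\Lambda b$. Then $\varepsilon\kappa\ln R\le\lambda b$, and therefore
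$$b\le\ln(3+\lambda Qb)\le\ln(\lambda Q)+\ln(2b).$$
If $b\ge2/\delta^2$, then $\ln(2b)\le\sqrt{2b}\le\delta b$. Otherwise $b\le\ln\lambda$. In both cases $(1-\delta)b\le\ln(\lambda Q)$. Thus
$$\frac{\ln R}{\ln G}\le\frac{\Lambda}{(1-\delta)(1-3\delta)}\le\frac\Lambda{1-4\delta},\tag{2}$$
which proves part (b).

**Forced purchases.** Take a heavy forced purchase with prediction $p$ and center $f^*$. Suppose the lottery that marked $p$ is flat. Both purchases occur in trusted rounds with prediction $p$. So both have center $f^*$, and both have $s=e=d(p,f^*)$.

By Lemma 3.10, every heavy purchase with center $f^*$ that comes after the lottery has distance at most $4\,d(p,f^*)$. But the forced purchase is heavy, so its distance exceeds $4ms\ge16\,d(p,f^*)$. This contradiction proves part (c). ∎

## 4 Lower Bound

We now prove Theorem 1.2. All inputs in this section lie in finite metric spaces and have $p_t=x_t$ for every $t$. For such an input, let $P$ be the set of demand locations. Define the *waste* $Y$ of an algorithm as its connection cost plus the cost of the facilities it opens outside $P$.

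As in lower bounds for ski rental with predictions (Wei and Zhang, 2020), we constrain the algorithm by a continuation of the input that makes the predictions correct.

**Lemma 4.1.** *Every $(1+\varepsilon)$-consistent algorithm satisfies $\mathbb E[Y]\le\varepsilon w(P)$.*

*Proof.* Append $N$ further demands at each point of $P$, each predicted to be served at its own location. Choose $N$ so that $N$ times the smallest positive distance exceeds $w(P)$. The unique optimum of the extended input opens $P$ and costs $w(P)$, so the predictions are perfect.

The algorithm behaves on the original demands as before. It either opens all of $P$ eventually, or pays more than $w(P)$ to connect the appended demands. In both cases its total cost is at least $Y+w(P)$. Consistency gives the claim. ∎

**Proof of Theorem 1.2(a).** We adapt the tree construction of Fotakis (2008), using a large branching factor and two facilities per vertex. We assume $\delta\le1/10$ and $\varepsilon\kappa\Lambda\ge(5/\delta^2)^{1/\delta}$, and prove the bound $(1-5\delta)\kappa\Lambda$. Rescaling $\delta$ then gives the statement.

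*Parameters.* The maximum defining $\kappa$ is attained at $u=\min\{\Delta,\frac{1+\varepsilon}{2\varepsilon}\}$, and $u/2\le\kappa\le u$. Set
$$\omega=\min\{1,\varepsilon u/\delta\},\qquad h=\lfloor(1-\delta)\Lambda\rfloor,\qquad\mu=\lceil4\varepsilon\kappa\Lambda Q/\delta^2\rceil,\qquad q=\lceil uh/\delta\rceil.$$
Since $\Lambda\ge\varepsilon\kappa\Lambda\ge1/\delta$, we have $h\ge(1-2\delta)\Lambda$. Since $\omega\le2\varepsilon\kappa/\delta$, we have $2\omega h/\mu\le\delta/Q$.

Let $b=\ln(3+\varepsilon\kappa Q\ln R)$. As $\Lambda\le\ln R$, we have $b\ge\ln(\varepsilon\kappa\Lambda Q)\ge\frac1\delta\ln\frac5{\delta^2}$. Hence
$$\ln\mu\le\ln\frac5{\delta^2}+\ln(\varepsilon\kappa\Lambda Q)\le(1+\delta)b,$$
and $h\ln\mu\le\Lambda b=\ln R$. So $\mu^h\le R\le n$, and $\nu:=\lfloor n/\mu^h\rfloor$ satisfies $\nu\ge1$ and $n\le2\nu R$.

*The input.* Take a complete $q$-ary tree of depth $h$, in which the edges entering depth $j$ have length $\ell_j=\omega/(\nu\mu^{j-1})$. Every vertex is a facility of cost $u$. To every vertex we also attach a *pendant* facility of cost $1$, by an edge of length $\omega/(n\mu)$.

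Choose a uniformly random root-to-leaf path $v_0,v_1,\dots,v_h$ of the $q$-ary tree. In phase $j=1,\dots,h$, release $\nu\mu^{j-1}$ demands at $v_j$. Prolong the last phase so that there are exactly $n$ demands.

*The optimum and the errors.* Consider opening only the pendant facility of $v_h$. For $j<h$, we have $d(v_j,v_h)\le2\ell_j/\mu$. The total connection cost is therefore at most $2\omega(h-1)/\mu+\omega/\mu\le\delta/Q$. So $1\le\mathrm{OPT}\le1+\delta/Q$.

Every optimal solution spends at least $1$ on openings, and hence at most $\delta/Q$ on connections. Because $p_t=x_t$, its connection cost equals $\eta_1$. Thus $\eta_1\le\delta/Q\le\mathrm{OPT}/Q$. Every demand location is used at least $\nu$ times, so $\eta_\infty\le\eta_1/\nu$. This gives $n\eta_\infty\le2\delta R\le R\cdot\mathrm{OPT}$.

*The cost of the algorithm.* Call phase $j$ *lucky* if the subtree of $v_j$, including its pendant facilities, contains an open facility before the phase begins. Let $U$ be the number of lucky phases. Given the past, $v_j$ is uniform among $q$ children with disjoint subtrees. The number of open facilities never exceeds $\mathrm{ALG}$. Therefore
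$$\mathbb E[U]\le\frac hq\,\mathbb E[\mathrm{ALG}]\le\frac\delta u\,\mathbb E[\mathrm{ALG}].$$

Let $X$ be the number of facilities opened in $P=\{v_1,\dots,v_h\}$, so that $\mathrm{ALG}=uX+Y$. In a phase $j$ that is not lucky, the algorithm either opens a facility or pays at least $\nu\mu^{j-1}\ell_j=\omega$ for connections. Such a phase increases $X$ by at least $1$, or $Y$ by at least $\omega$. Hence $X+Y/\omega\ge h-U$, and
$$\mathrm{ALG}\ge u(h-U)-(u/\omega-1)\,Y.$$
We have $u/\omega\ge1$, and Lemma 4.1 gives $\mathbb E[Y]\le\varepsilon uh$. Taking expectations,
$$(1+\delta)\,\mathbb E[\mathrm{ALG}]\ge uh\bigl(1-\varepsilon(u/\omega-1)\bigr).$$
If $\omega=1$, the right side equals $\kappa h$. If $\omega=\varepsilon u/\delta$, it is at least $(1-\delta)uh\ge(1-\delta)\kappa h$. So for some fixed path, the ratio is at least
$$\frac{(1-\delta)\kappa h}{(1+\delta)^2}\ge(1-5\delta)\kappa\Lambda.$$

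For $\varepsilon=1$ we have $u=\omega=1$. The coefficient of $Y$ then vanishes, and Lemma 4.1 is not needed. ∎

**Proof of Theorem 1.2(b).** Let $k=\lceil1/\varepsilon\rceil\le n$ and $\nu=\lfloor n/k\rfloor$. Take a star with $k$ leaves and edges of length $\ell=2\varepsilon/\nu$, with a facility of cost $1$ at every vertex. Place the $n$ demands on the leaves, at least $\nu$ on each.

Since $n\le2k\nu$, we have $n\ell\le4\varepsilon k\le8$. Opening the center shows that $1\le\mathrm{OPT}\le9$. Also $n\eta_\infty\le2n\ell\le16\,\mathrm{OPT}$.

A leaf that the algorithm never opens contributes at least $\nu\ell=2\varepsilon$ to $Y$. By Lemma 4.1, there are at most $k/2$ such leaves in expectation. So $\mathbb E[\mathrm{ALG}]\ge k/2\ge1/(2\varepsilon)$, and the ratio is at least $1/(18\varepsilon)$. ∎

## Appendix A. The Outlier Setting

A single bad prediction can make $\eta_\infty$ large. For $1\le k\le n$, let $\eta^{(k)}$ be the $k$-th largest of the errors $d(p_t,o_t)$, and put
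$$R_k=\max\Bigl\{16,\ k\cdot\max\Bigl\{1,\frac{n\eta^{(k)}}{\mathrm{OPT}}\Bigr\}\Bigr\}.$$
Jiang et al. (2022) sketch an $O(\log R_k)$ bound for their algorithm. Our improvement carries over to this measure, with no change to Algorithm 1.

**Theorem A.1.** *For every $k$, Theorem 3.1 remains true when $R$ is replaced by $R_k$ in the definition of $\Lambda$.*

*Proof.* Normalize $\mathrm{OPT}=1$, and define $\Lambda$, $\lambda$, $M$ and $G$ using $R_k$. Call the $k-1$ rounds with the largest errors *outliers*. In an outlier round, also classify a non-initial trial as light if $D\le1/k$. This adds at most $1$ to the bound $V$ of Lemma 3.8.

Heavy trials still satisfy $D>\max\{4ms_t,Me_t,1/n\}$. So Lemma 3.10, inequalities (1) and (2), and parts (a) and (c) of Lemma 3.9 hold with the same proofs. It remains to count the late flat purchases with a given center.

Suppose $K_1\ge1$ of them occur in rounds that are not outliers. The successor of the first has distance at most $4\eta^{(k)}$, and the successor of the last has distance more than $1/n$. By (1), $G^{K_1-1}\le4n\eta^{(k)}$.

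Suppose $K_2\ge2$ of them occur in outlier rounds. By Lemmas 3.10 and 3.2(b), the second has distance at most $28$. The last has distance more than $1/k$. By (1), $G^{K_2-2}\le28k$.

In all cases, including smaller values of $K_1$ or $K_2$,
$$K_1+K_2\le3+\frac{\ln(112R_k)}{\ln G}\le4+\frac{\Lambda}{1-4\delta}.$$
Using this in place of Lemma 3.9(b) changes only the $O_\delta(1/\varepsilon)$ term in the proof of Theorem 3.1. ∎
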